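\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{An On-line Design of Physical Watermarks\\ under Ongoing Replay Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how to learn the optimal physical watermark of an unknown stable linear Gaussian system while its sensors are under attack. Earlier convergence theorems require an attack-free learning phase. Here no measurement needs to arrive on time. Suppose that the first $k$ received samples consist of $S_k$ replayed segments, use each measurement at most $M_k$ times, and carry a total distortion $D_k$. Given known bounds $S_k=o(k/\log k)$ and $D_k=o(k)$, we construct a design whose covariance approaches the optimal set almost surely, even if the attacker reads the watermark. If the attacker reads only the sensors, and $S_k,D_k,M_k$ are at most of known orders $k^a,k^b,k^c$ with $c\le a<1$ and $b<1$, the error is $k^{-\gamma}$ up to logarithms, where $\gamma=\min\{(1-c)/3,(1-a)/2,1-b\}$. No Gaussian watermark design with bounded covariance can improve either threshold or this exponent on all systems. The order and the stability margin of the system are unknown. If the control cost has a cross term, the operator is assumed to know whether the first Markov parameter vanishes.
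\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{yber}-Physical Systems (CPS) such as power grids and process plants are supervised through networks of sensors. An adversary who controls such a network can hide the state of the plant by showing the operator old recordings. This replay attack needs no model of the plant, and the replayed data have the statistics of normal operation.

Physical watermarking is a standard defense. The operator injects a private random input and looks for its trace in the measurements. The best watermark depends on the plant, so an operator without a model has to learn it. The data for this learning arrive through the very sensors that the watermark is meant to protect. We ask how much tampering the learning can survive.

\subsection{Previous Work}
Watermarking against replay was introduced by Mo and Sinopoli \cite{mo09}, and its trade-off between detection and control was optimized in \cite{mo14,mo15}. Satchidanandan and Kumar \cite{sk17} and Hespanhol \textit{et al.} \cite{hes17} developed watermark tests for broader classes of sensor attacks. These works take the model as known.

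Our starting point is the paper of Liu, Yan, Mo and Johansson \cite{liu18}. They add a decaying exploration signal to the estimated optimal watermark, and prove that its covariance $U_k$ converges almost surely to the optimum \cite[Theorems 4--7]{liu18}. They assume a known order, distinct eigenvalues, a unique optimum, and no attack during learning. Learning under attack is posed as an open problem in their conclusion. The strongest published successor known to us, by Liu \textit{et al.} \cite{liu20}, obtains the rate $k^{-1/3+o(1)}$ when the state matrix is diagonalizable with a known number of distinct eigenvalues. It keeps the attack-free assumption, and regards it as necessary because identification needs real sensor data \cite[Remark 8]{liu20}.

Identification under attack has been studied in other models. Showkatbakhsh \textit{et al.} \cite{sho16} allow a subset of the sensors to be corrupted. Kim and Lavaei \cite{kim25} allow arbitrary attacks on the state equation at random times, and Russo \cite{russo23} analyzes the poisoning of off-line data. For static regression, Diakonikolas \textit{et al.} \cite{dia26} show that clean covariates help against contaminated responses. Under replay, every sensor may be wrong at every time, so that there is no clean part of the data to fall back on.

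\subsection{Outline}
Replayed data are real data with a wrong time stamp, and the watermark can restore the time stamp. We use this to remove the attack-free assumption from the convergence theorem of \cite{liu18}. Two difficulties arise. The attacker can inspect the recordings and replay only misleading ones. It can also replay data that have already influenced the watermark.

Under Assumptions \ref{as:plant} and \ref{as:know} below, our contributions are the following.
\begin{enumerate}
\item We give a design with an almost sure error bound for every sensor attack (Theorem \ref{th:U}). It needs neither a known order, nor diagonalizability, nor a unique optimum.
\item We locate the limit of learning (Theorem \ref{th:threshold}). Any known budget of $o(k/\log k)$ replayed segments and $o(k)$ distortion can be tolerated. For every $\alpha>0$, either $\alpha k/\log k$ segments or $\alpha k$ distortion defeats each design with bounded covariance on some plant.
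\item For known polynomial budgets and a secret watermark, we determine the best convergence exponent that such designs can guarantee (Theorem \ref{th:rate}). The attack-free exponent $1/3$ of \cite{liu20} survives $O(k^{1/3})$ segments with bounded reuse, together with $O(k^{2/3})$ forged samples.
\end{enumerate}
Several ingredients are borrowed. Decaying exploration and correlation estimates come from \cite{liu18}. Estimating a delay by cross-correlation is classical \cite{knapp76}. Splitting a Gaussian variable into independent parts, to avoid the bias caused by reusing data, is known as data fission or thinning \cite{leiner,neufeld}. Our lower bounds combine rejection sampling with Le Cam's two-point method \cite{tsy09}.

Section II describes the plant and the attacker, and Section III recalls the design problem. Section IV presents the procedure and the theorems. Section V works out examples and Section VI concludes. The longer proofs are in the appendices.

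\subsection*{Notations}
$\|\cdot\|$ is the Euclidean or Frobenius norm, and $[v]_r=v\min\{1,r/\|v\|\}$ is the projection of a vector or matrix onto the ball of radius $r$. Time intervals consist of integers, and $\log$ is the natural logarithm. We write $f\lesssim g$ if $f\le Kg$ for a deterministic $K$ that depends only on the plant and on the design parameters $X,\delta$. Constants in almost sure $O(\cdot)$ statements may be random.

\section{Problem Formulation}
As in \cite{liu18}, the plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+B\phi_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with state $x_k\in\mathbb R^n$, measurement $y_k\in\mathbb R^m$ and watermark $\phi_k\in\mathbb R^p$. The vectors $w_k\sim N(0,Q)$, $v_k\sim N(0,R)$ and $x_0\sim N(0,\Sigma)$ are all independent, and $\Sigma=A\Sigma A^T+Q$. Put $H_\tau=CA^\tau B$ for $\tau\ge0$ and $H_\tau=0$ for $\tau<0$.

\begin{assumption}\label{as:plant}
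The spectral radius of $A$ is less than one, $R>0$, and $H_\tau\neq0$ for some $\tau$. The least such $\tau$ is denoted by $\tau_0$.
\end{assumption}

With $\phi_t=0$ for $t<0$, we have $y_t=\sum_\tau H_\tau\phi_{t-1-\tau}+\vartheta_t$. Here $\vartheta$ is the stationary Gaussian process generated by $x_0,w,v$, and $\Cov(\vartheta_t)=\mathscr W=C\Sigma C^T+R$.

At time $t$ the attacker picks a source time $\sigma(t)\in[0,t]$ and delivers a vector $y'_t$ in place of $y_t$. The operator sees $y'_t$ but not $\sigma(t)$. A \emph{segment} is a maximal interval on which the delay $t-\sigma(t)$ is constant. We measure the attack on $[0,k)$ by three quantities:
\begin{enumerate}
\item $S_k$ is the number of segments in $[0,k)$.
\item $M_k=\max_s|\{t<k:\sigma(t)=s\}|$ is the largest number of uses of one measurement. Note that $M_k\le S_k$.
\item $D_k=\sum_{t<k}e_t$ is the distortion, where $e_t=\min\{1,\|y'_t-y_{\sigma(t)}\|\}$. A forged sample costs at most one, whatever its size.
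\end{enumerate}
Every modification of the sensor data fits this description. Without an attack, $S_k=M_k=1$ and $D_k=0$. The single replay window of \cite{liu18} has $S_k\le3$ and $D_k=0$.

The attacker knows the plant and the operator's algorithm. It is called \emph{sensor-only} if $(\sigma(t),y'_t)$ is a function of $y_0,\dots,y_t$ and of independent private randomness. This is the access granted in \cite{liu18}. It is called \emph{informed} if it may also use $\phi_0,\dots,\phi_{t-1}$.

\begin{remark}
In \eqref{eq:plant} the received data affect the plant only through the choice of the watermark. Actuator attacks, and feedback loops closed through $y'_t$, are outside our model.
\end{remark}

\section{Physical Watermarking Scheme}
Fix a tolerable control loss $\delta>0$ and a cost matrix $X=\left[\begin{smallmatrix}X_{yy}&X_{y\phi}\\X_{\phi y}&X_{\phi\phi}\end{smallmatrix}\right]>0$. For a known plant, \cite[Theorem 3]{liu18} chooses the watermark covariance by solving
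\begin{equation}\label{eq:opt}
\max_{U\ge0}\ \tr(U\mathcal P)\quad\text{subject to}\quad\tr(U\mathcal X)\le\delta,
\end{equation}
where
\[
\mathcal P=\sum_{\tau\ge0}H_\tau^T\mathscr W^{-1}H_\tau,\qquad
\mathcal X=\sum_{\tau\ge0}H_\tau^TX_{yy}H_\tau+H_0^TX_{y\phi}+X_{\phi y}H_0+X_{\phi\phi}>0.
\]
Let $\mathbb U$ be the set of solutions, and let $\mathcal N=\mathcal X^{-1/2}\mathcal P\mathcal X^{-1/2}$. Since $\tr(U\mathcal P)\le\lambda_{\max}(\mathcal N)\tr(U\mathcal X)$, each unit top eigenvector $v$ of $\mathcal N$ gives a solution $zz^T$ with $z=\sqrt\delta\,\mathcal X^{-1/2}v$. It is the only solution if the top eigenvalue is simple.

An on-line \emph{design} injects $\phi_k=U_k^{1/2}\zeta_k$, where $\zeta_k$ is a fresh standard Gaussian vector and $U_k$ is a function of $y'_0,\dots,y'_k,\phi_0,\dots,\phi_{k-1}$ and private randomness. The design is \emph{bounded} if $\|U_k\|$ never exceeds a deterministic constant, as is the case in \cite{liu18,liu20}. Its error is
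\[
\err_k=\min_{U\in\mathbb U}\|U_k-U\|.
\]

\section{Main Results}
This section constructs the design, bounds its error, and shows which features of the bound are unavoidable. The operator's prior knowledge is as follows.

\begin{assumption}\label{as:know}
The operator knows $X$ and $\delta$. If $X_{y\phi}\ne0$, it also knows the bit $\iota$, equal to $1$ if $CB\ne0$ and to $0$ otherwise.
\end{assumption}

The bit appears because a permanent delay can pass for dead time of the plant, and only the cross term of $\mathcal X$ depends on the dead time. Remark \ref{rem:bit} removes it when most samples are undelayed.

\subsection{Inference on the Parameters}
The only tuning parameter is a deterministic sequence of update times $0=k_0<k_1<\cdots$, with $k_1\ge3$. Let $\xi^0_t\in\mathbb R$ and $\xi^i_t\in\mathbb R^p$, $i\ge1$, be independent standard Gaussians. We call $\xi^i$ the $i$th \emph{layer}. For $k_r\le t<k_{r+1}$ the operator injects
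\begin{equation}\label{eq:phi}
\phi_t=z_r\xi^0_t+\sum_{i>r}2^{-i/2}\xi^i_t,\qquad\text{so that}\qquad U_t=z_rz_r^T+2^{-r}I.
\end{equation}
Here $z_0=0$, and the rule for $z_r$ is given in Section \ref{sec:design}. For now we need two of its properties. First, $\|z_r\|\lesssim1$. Second, $z_r$ is computed only from $y'_0,\dots,y'_{k_r-1}$, the earlier $z_j$, and $\xi^0,\dots,\xi^r$. Thus layer $r$ is injected throughout $[0,k_r)$, but no update before the $r$th uses its values.

\begin{remark}
The layers can be drawn after $\phi_t$, from their conditional law, so \eqref{eq:phi} is a design in the sense of Section III. They can also be drawn one at a time. Given $\eta_t=\sum_{i\ge r}2^{-i/2}\xi^i_t$, the term $2^{-r/2}\xi^r_t$ has law $N(\eta_t/2,2^{-r-1}I)$.
\end{remark}

To describe update $r\ge1$, abbreviate
\[
k=k_r,\quad\epsilon=2^{-r},\quad\xi=\xi^r,\quad\bar y_t=[y'_t]_r,\quad
\phi^\circ_t=\phi_t-\sum_{i\ge r}2^{-i/2}\xi^i_t.
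\]
These sequences are set to zero outside $[0,k)$. Cut $[0,k)$ into $N=\lfloor k/\ell\rfloor$ consecutive \emph{blocks} of length $\ell=\lceil r^6\epsilon^{-1}\log k\rceil$, and drop the remainder. If $N=0$, the averages below are defined as zero.

Our bounds are expressed through
\begin{equation}\label{eq:E}
\mathcal E_r=\epsilon+\sqrt{\frac{M_k}{k\epsilon}}+\frac{S_k\log k}{k\epsilon}
+\chi\left(\sqrt{\frac{S_k\log k}{k}}+\frac{D_k}{k}\right),
\end{equation}
where $\chi=1$ for a sensor-only attacker and $\chi=\epsilon^{-1/2}$ for an informed one. The procedure itself uses neither $\mathcal E_r$ nor $\chi$.

\subsection*{Inference on $H_\tau$}
Each block $I$ is correlated with layer $r$ at every lag $d\ge0$, and the first significant lag is recorded:
\[
G_I(d)=\frac1{\ell\sqrt\epsilon}\sum_{t\in I}\bar y_t\xi_{t-1-d}^T,\qquad
\hat d_I=\min\{d\ge0:\|G_I(d)\|>1/r\}.
\]
If there is no such lag, put $\hat d_I=k$. The blocks are then aligned and averaged:
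\[
\hat H_\tau=\frac1N\sum_I\big[G_I(\hat d_I+\tau)\big]_r\quad(0\le\tau<r^2),\qquad
\hat H_\tau=0\quad(\tau\ge r^2).
\]

\begin{theorem}\label{th:H}
Let Assumption \ref{as:plant} hold and fix any attack. Almost surely, for all large $r$ with $r^{12}\mathcal E_r\le1$,
\[
\sum_{\tau\ge0}\|\hat H_\tau-H_{\tau_0+\tau}\|\lesssim r^9\mathcal E_r.
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:H}.
\end{proof}

\subsection*{Inference on $\mathscr W$}
The same lags give residuals and a covariance estimate:
\[
\hat\vartheta_t=\Big[y'_t-\sum_{\tau\ge0}\hat H_\tau\phi^\circ_{t-1-\hat d_I-\tau}\Big]_r\quad(t\in I),\qquad
\hat{\mathscr W}=\frac1{N\ell}\sum_I\sum_{t\in I}\hat\vartheta_t\hat\vartheta_t^T.
\]
We subtract the response to $\phi^\circ$ rather than to $\phi$, so that the later layers remain unused.

\begin{theorem}\label{th:W}
Let Assumption \ref{as:plant} hold and fix any attack. Almost surely, $\|\hat{\mathscr W}-\mathscr W\|\lesssim r^{11}\mathcal E_r$ for all large $r$ with $r^{12}\mathcal E_r\le1$.
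\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:W}.
\end{proof}

\subsection{Watermarking Signal Design}\label{sec:design}
Define
\[
\hat{\mathcal P}=\sum_{\tau\ge0}\hat H_\tau^T(\hat{\mathscr W}+\epsilon I)^{-1}\hat H_\tau,\qquad
\hat{\mathcal X}=\sum_{\tau\ge0}\hat H_\tau^TX_{yy}\hat H_\tau+\iota(\hat H_0^TX_{y\phi}+X_{\phi y}\hat H_0)+X_{\phi\phi}.
\]
Completing the square gives $\hat{\mathcal X}\ge X_{\phi\phi}-X_{\phi y}X_{yy}^{-1}X_{y\phi}>0$ for all data, as in \cite{liu18}. Let $\hat v$ be a unit top eigenvector of $\hat{\mathcal N}=\hat{\mathcal X}^{-1/2}\hat{\mathcal P}\hat{\mathcal X}^{-1/2}$, chosen by a fixed measurable rule, and set
\begin{equation}\label{eq:z}
z_r=\sqrt\delta\,\hat{\mathcal X}^{-1/2}\hat v.
\end{equation}
Both properties of $z_r$ stated after \eqref{eq:phi} hold, and the design is bounded. The next theorem is our main result.

\begin{theorem}\label{th:U}
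Let Assumptions \ref{as:plant} and \ref{as:know} hold. For any update times and any attack, the design \eqref{eq:phi}, \eqref{eq:z} satisfies, almost surely for all large $r$,
\[
\err_t\lesssim r^{12}\mathcal E_r\qquad(k_r\le t<k_{r+1}).
\]
\end{theorem}
\begin{proof}
Since $\err_t\lesssim1$, we may assume $r^{12}\mathcal E_r\le1$. The errors in Theorems \ref{th:H} and \ref{th:W} are then $\lesssim r^{11}\mathcal E_r\le1/r$. The series in $\mathcal P$ and $\mathcal X$ are unchanged when $H_\tau$ is replaced by $H_{\tau_0+\tau}$, and $H_0=\iota H_{\tau_0}$. The inverse and the inverse square root are Lipschitz near a positive definite matrix. Hence, for large $r$,
\[
\|\hat{\mathcal X}^{-1/2}-\mathcal X^{-1/2}\|+\|\hat{\mathcal N}-\mathcal N\|\lesssim r^{11}\mathcal E_r.
\]
Let $\lambda=\lambda_{\max}(\mathcal N)$, and let $\Pi$ be the orthogonal projection onto its eigenspace. By Weyl's inequality, $\|(\lambda I-\mathcal N)\hat v\|\le2\|\hat{\mathcal N}-\mathcal N\|$. The fixed matrix $\lambda I-\mathcal N$ is invertible on the range of $I-\Pi$, so $\|(I-\Pi)\hat v\|\lesssim r^{11}\mathcal E_r$. Put $v=\Pi\hat v/\|\Pi\hat v\|$ and $z=\sqrt\delta\,\mathcal X^{-1/2}v$. Then $zz^T\in\mathbb U$ and $\|z_r-z\|\lesssim r^{11}\mathcal E_r$. The claim follows from \eqref{eq:phi} and $2^{-r}\le\mathcal E_r$.
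\end{proof}

\begin{remark}\label{rem:bit}
Suppose that, for all large $k$, at least two thirds of the times $t<k$ have $\sigma(t)=t$. Then Theorem \ref{th:U} also holds with $\iota$ replaced by the indicator that $\hat d_I=0$ for more than half of the blocks. Indeed, when $r^{12}\mathcal E_r\le1$, Appendix \ref{app:H} shows that $\hat d_I$ equals the delay plus $\tau_0$ on blocks covering a fraction $1-O(r^{-6})$ of $[0,k)$. So the indicator equals $\iota$ for large $r$. In particular, the attack-free setting of \cite{liu18,liu20} requires no extra knowledge.
\end{remark}

\subsection{Limits of Learning under Attack}
We first ask when convergence is possible at all.

\begin{theorem}\label{th:threshold}
\textup{(i)} Let $\bar S\ge1$ and $\bar D\ge0$ be functions with $\bar S(k)=o(k/\log k)$ and $\bar D(k)=o(k)$. There are update times, depending only on $\bar S$ and $\bar D$, with the following property. Under Assumptions \ref{as:plant} and \ref{as:know}, $\err_k\to0$ almost surely for every attack, informed or not, such that $S_k=O(\bar S(k))$ and $D_k=O(\bar D(k))$ almost surely.

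\textup{(ii)} Let $m=p=2$, $X=I$, $\delta=1$ and $\alpha>0$. For every bounded design there are a plant and a sensor-only attack such that $\err_k$ does not tend to zero in probability, although almost surely
\[
D_k=0\quad\text{and}\quad S_k\le\alpha k/\log k\quad\text{for all large }k.
\]
The same holds with these constraints replaced by $S_k=1$ and $D_k\le\alpha k$.
\end{theorem}
\begin{proof}
For (i), choose $k_r$ so large that $(\bar S(k_r)\log k_r+\bar D(k_r))/k_r\le8^{-r}$. Since $M_k\le S_k$ and $\chi\le2^{r/2}$, we get $\mathcal E_r=O(2^{-r})$, and Theorem \ref{th:U} applies. Part (ii) is proved in Appendix \ref{app:lower}.
\end{proof}

\begin{remark}
Little knowledge of the budget is needed for convergence alone. By the same computation, the single schedule $k_r=\lceil\exp(e^{r^2})\rceil$ works whenever $S_k+D_k=O(k/\log^{1+\beta}k)$ for some unknown $\beta>0$.
\end{remark}

We turn to rates. For $0\le c\le a<1$ and $0\le b<1$, let $\mathcal A(a,b,c)$ be the class of sensor-only attacks for which, almost surely,
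\[
S_k=O(k^a),\qquad D_k=O(k^b),\qquad M_k=O(k^c).
\]

\begin{theorem}\label{th:rate}
Let $\gamma=\min\{(1-c)/3,\ (1-a)/2,\ 1-b\}$.

\textup{(i)} Under Assumptions \ref{as:plant} and \ref{as:know}, the update times $k_r=\lceil2^{r/\gamma}\rceil$ give $\err_k=O(k^{-\gamma}\log^{13}k)$ almost surely, for every attack in $\mathcal A(a,b,c)$.

\textup{(ii)} Let $m=p=2$, $X=I$, $\delta=1$ and $\gamma'>\gamma$. For every bounded design there are a plant and an attack in $\mathcal A(a,b,c)$ for which $\err_k=O(k^{-\gamma'})$ fails with positive probability.
\end{theorem}
\begin{proof}
For (i), at $k=k_r$ the exploration level $\epsilon$ is of order $k^{-\gamma}$. Therefore
\[
\mathcal E_r=O\Big(\big(k^{-\gamma}+k^{-(1-c-\gamma)/2}+k^{-(1-a-\gamma)}+k^{-(1-a)/2}+k^{-(1-b)}\big)\log k\Big)=O(k^{-\gamma}\log k).
\]
Since $r=O(\log k_r)$ and $k_{r+1}=O(k_r)$, Theorem \ref{th:U} gives the claim. Part (ii) is proved in Appendix \ref{app:lower}.
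\end{proof}

\begin{remark}
The plants in both lower bounds are stable, controllable and observable, with $n=1$, $Q>0$, $R>0$, $CB\ne0$ and a unique optimum. The structural assumptions of \cite{liu18,liu20} therefore do not help. The three terms of $\gamma$ correspond to three attacks: withholding data by looping, selecting misleading recordings, and forging values.
\end{remark}

\section{Examples}
We illustrate the theorems analytically, under Assumptions \ref{as:plant} and \ref{as:know}.

\subsection{Attacks that leave the exponent unchanged}
Take $k_r=8^r$. With no attack, with finitely many replay windows, or with a permanent unknown delay, Theorem \ref{th:rate} gives $\err_k=O(k^{-1/3}\log^{13}k)$.

Now let a sensor-only attacker cut the recording of each interval $[2^j,2^{j+1})$ into about $2^{j/3}$ equal pieces. It keeps whichever half of them it prefers, and fills the next interval by playing each about four times, in any order. It also overwrites $O(k^{2/3})$ of the first $k$ samples with arbitrary values. After the start, the operator never sees a current measurement. This attack lies in $\mathcal A(1/3,2/3,0)$, so the same design obeys the same rate.

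\subsection{The length of the replay windows}
Suppose that $D_k=0$ and that a segment starting at time $t$ lasts at least $T(t)$ steps, for a known nondecreasing $T$. Then $S_k\le\sqrt k+k/T(\sqrt k)+2$. By Theorem \ref{th:threshold}, the optimal watermark can be learned whenever $T(t)/\log t\to\infty$.

\section{Conclusion}
The optimal watermark can be learned without an attack-free phase. In the worst case, learning breaks down at order $k/\log k$ replayed segments or order $k$ distortion. For polynomial budgets and a secret watermark, the best exponent is $\min\{(1-c)/3,(1-a)/2,1-b\}$.

The guarantees are asymptotic, the logarithmic factors are not optimized, and the procedure stores all past data. We have not determined whether one design can attain the best exponent for all budgets at once, nor the best exponent against informed attackers.

\appendices
\section{Proof of Theorem \ref{th:H}}\label{app:H}
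We use the notation of update $r$, and write $S,M,D,\mathcal E$ for $S_k,M_k,D_k,\mathcal E_r$. A sequence is identified with its stacked vector over $[0,k)$ and vanishes elsewhere. A centered Gaussian sequence is called \emph{regular} if its stacked covariance has operator norm $\lesssim1$. Let $\mathbf H$ be the block matrix with $(s,t)$ block $H_{s-1-t}$. By stability, $\|H_\tau\|$ decays geometrically, $\mathbf H$ has operator norm $\lesssim1$, and $\vartheta$ is regular.

Let $z(t)=z_j$ for $k_j\le t<k_{j+1}$, and put
\[
\tilde y=\vartheta+\sqrt\epsilon\,\mathbf H\xi,\qquad
\pi_t=\sum_{i\ge1:\ i\ne r,\ k_i>t}2^{-i/2}\xi^i_t,\qquad\psi_t=z(t)\xi^0_t.
\]
Then
\begin{equation}\label{eq:dec}
y=\tilde y+\mathbf H\pi+\mathbf H\psi,\qquad
u:=y-\mathbf H\phi^\circ=\vartheta+\mathbf H\sum_{i\ge r}2^{-i/2}\xi^i.
\end{equation}
The sequences $\tilde y$, $\pi$ and $u$ are regular. The design enters \eqref{eq:dec} only through $\psi$.

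The first lemma separates the part of layer $r$ that the attacker can know from the part that it cannot.

\begin{lemma}\label{lem:secret}
We can write $\epsilon^{-1/2}\xi=\chi\mu+\epsilon^{-1/2}\tilde\xi$, where $\mu$ and $\tilde\xi$ are linear functions of $(\vartheta,\xi)$ with the following properties. The sequence $\mu$ is regular, $\chi\E[\tilde y\mu^T]=\mathbf H$, $\Cov(\tilde\xi)\le I$, and $\tilde\xi$ is independent of the $\sigma$-field $\mathcal G$ generated by $(y_t,y'_t,\sigma(t))_{t<k}$.
\end{lemma}
\begin{proof}
For an informed attacker take $\mu=\xi$ and $\tilde\xi=0$.

For a sensor-only attacker let $\Gamma=\Cov(\tilde y)\ge\lambda_{\min}(R)I$, and take $\mu=\mathbf H^T\Gamma^{-1}\tilde y$. Then $\Cov(\mu)=\mathbf H^T\Gamma^{-1}\mathbf H$, $\E[\tilde y\mu^T]=\mathbf H$ and $\E[\xi\mid\tilde y]=\sqrt\epsilon\,\mu$. So $\tilde\xi=\xi-\sqrt\epsilon\,\mu$ has covariance at most $I$. It is independent of the collection formed by $\tilde y$, the $\xi^i$ with $i\ne r$, and the attacker's randomness. For $j<r$, the vector $z_j$ depends only on earlier received data, earlier $z_i$, and $\xi^0,\dots,\xi^j$. By \eqref{eq:dec} and induction on $t$, every $(y_t,y'_t,\sigma(t))$ with $t<k$ is a function of that collection.
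\end{proof}

The second lemma says that every long piece of the true record is typical, whichever piece the attacker selects. Write $g_s^+=\max\{\|g_s\|-r,0\}$ and $\Psi(J)=\epsilon^2|J|+\sqrt{|J|\log k}$.

\begin{lemma}\label{lem:typical}
Almost surely, for all large $r$, the following hold for all intervals $J\subset[0,k)$ with $|J|\ge\log k$, all $\tau\in\mathbb Z$ and all $g\in\{y,\mu,u,\phi^\circ\}$:
\begin{align}
\Big\|\sum_{s\in J}(\chi y_s\mu_{s-1-\tau}^T-H_\tau)\Big\|&\lesssim\chi r\sqrt{|J|\log k},\label{eq:t1}\\
\Big\|\sum_{s\in J}(u_su_s^T-\mathscr W)\Big\|&\lesssim\epsilon|J|+\sqrt{|J|\log k},\label{eq:t2}\\
\sum_{s\in J}\big(g_s^++(g_s^+)^2\big)&\lesssim\Psi(J).\label{eq:t3}
\end{align}
In \eqref{eq:t3}, the interval $J$ need not lie in $[0,k)$.
\end{lemma}
\begin{proof}
We use two standard inequalities, valid for $x>0$.

(a) If $f\in\mathbb R^q$ is centered Gaussian with $\Cov(f)\le KI$, then $|\|f\|^2-\E\|f\|^2|\le2K(\sqrt{qx}+x)$ with probability at least $1-2e^{-x}$ \cite[Lemma 1]{lm00}. By polarization, two jointly Gaussian vectors of this kind satisfy $|f^Tf'-\E f^Tf'|\le4K(\sqrt{qx}+x)$ with probability at least $1-4e^{-x}$.

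(b) A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $K\sqrt{2x}$ with probability at most $e^{-x}$ \cite[Theorem 5.6]{blm13}.

Apply (a) with $x=5\log k$ to the entries of
\[
\sum_{s\in J}(\tilde y+\mathbf H\pi)_s\mu_{s-d}^T,\qquad\sum_{s\in J}\xi^0_s\mu_{s-d}^T,\qquad\sum_{s\in J}u_su_s^T,
\]
for all intervals $J\subset[0,k)$ and all $|d|<k$. Other lags give zero sums. The total failure probability is $\lesssim k_r^{-2}$, which is summable in $r$. By the Borel--Cantelli lemma, eventually each sum differs from its mean by $\lesssim\sqrt{|J|\log k}+\log k$. Since $\|\E u_su_s^T-\mathscr W\|\lesssim\epsilon$, this gives \eqref{eq:t2}.

By Lemma \ref{lem:secret}, $\chi\E[(\tilde y+\mathbf H\pi)_s\mu_{s-1-\tau}^T]$ equals $H_\tau$ unless $0\le s\le\tau$, in which case it is zero. These exceptions contribute at most $(\tau+1)\|H_\tau\|\lesssim1$. The remaining part of the sum in \eqref{eq:t1} is
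\[
\chi\sum_{i\ge0}H_i\sum_{s\in J}\psi_{s-1-i}\,\mu_{s-1-\tau}^T.
\]
For each $i$, drop the terms with $s\le i$, which vanish. Split the rest of $J$ into at most $r$ intervals on which $z(s-1-i)$ is constant. On each of them, the inner sum is a bounded vector times a sum of the second type above. That sum has mean zero, because $\xi^0$ is independent of $\mu$. Summing over the intervals and over $i$ proves \eqref{eq:t1}.

For each of the four sequences $g$, the bound $\|z(t)\|\lesssim1$ gives
\[
\|g_s\|\le Y_s:=\|g'_s\|+\sum_{i\ge0}\beta_i|\xi^0_{s-i}|\qquad(0\le s<k).
\]
Here $g'$ is regular and independent of $\xi^0$, and the $\beta_i\ge0$ are deterministic with $\sum_i\beta_i\lesssim1$. By Young's convolution inequality, the vector $Y$ is a Lipschitz function of a standard Gaussian vector, with constant $\lesssim1$. Also $\E Y_s\lesssim1$. By (b), $\E(Y_s^+)^2\lesssim e^{-r^2/K}\lesssim\epsilon^4$ for some constant $K$. Now apply (b) to the Lipschitz functions $(\sum_{s\in J}(Y_s^+)^2)^{1/2}$, with the same union bound. Eventually, for all intervals $J\subset[0,k)$,
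\[
\sum_{s\in J}(g_s^+)^2\lesssim\epsilon^4|J|+\log k.
\]
This extends to all intervals, since $g$ vanishes outside $[0,k)$. The Cauchy--Schwarz inequality and $|J|\ge\log k$ give \eqref{eq:t3}.
\end{proof}

We now prove the theorem in four steps. Let $r$ be large, with $r^{12}\mathcal E\le1$.

\emph{Step 1: classification of blocks.} Write $D(I)=\sum_{t\in I}e_t$. A block is \emph{pure} if it lies in one segment. It is \emph{good} if it is pure and $D(I)\le\ell/(\chi r^4)$, and \emph{bad} if it is not good. The number $N_{\rm bad}$ of bad blocks satisfies
\begin{equation}\label{eq:bad}
\ell N_{\rm bad}\le S\ell+\chi r^4D\le2r^6k\mathcal E.
\end{equation}
In particular $\ell\le2k/r^6$, so $N\ell\ge k/2$. The pure blocks form at most $S$ intervals $I_1,I_2,\dots$, each inside one segment and of length at least $\ell$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:runs}
\chi\sum_j\Psi(I_j)\le\chi\big(\epsilon^2k+\sqrt{Sk\log k}\big)\le k\mathcal E.
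\end{equation}
Let $\mathcal T$ be the union of the good blocks. It is $\mathcal G$-measurable.

\emph{Step 2: the two parts of the layer.} Let $I\subset[0,k)$ be an interval with $|I|\ge\ell$, inside a segment of delay $\Delta$. The projection $[\cdot]_r$ is nonexpansive and its range has diameter $2r$. Hence $\|\bar y_t-y_{t-\Delta}\|\le2re_t+y^+_{t-\Delta}$ on $I$. Multiply this by $\|\mu_{t-1-d}\|\le r+\mu^+_{t-1-d}$, sum over $I$, and use $e_t\le1$ and \eqref{eq:t3}. Together with \eqref{eq:t1} for $J=I-\Delta$, this gives, for every integer $d$,
\begin{equation}\label{eq:key}
\Big\|\sum_{t\in I}(\chi\bar y_t\mu_{t-1-d}^T-H_{d-\Delta})\Big\|\lesssim\chi r\Psi(I)+\chi r^2D(I).
\end{equation}
If $I$ is a single block, the choice of $\ell$ gives $\chi r\Psi(I)\lesssim\ell/r^2$.

Next condition on $\mathcal G$. By Lemma \ref{lem:secret}, the entries of $\sum_{t\in I}\bar y_t\tilde\xi_{t-1-d}^T$ are centered Gaussian with variance at most $r^2\ell$, for each block $I$. The entries of $\sum_{t\in\mathcal T}\bar y_t\tilde\xi_{\sigma(t)-1-\tau}^T$ are centered Gaussian with variance at most $r^2\sum_s|\{t<k:\sigma(t)=s\}|^2\le r^2Mk$. Thus
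\begin{equation}\label{eq:noise}
\Big\|\sum_{t\in I}\bar y_t\tilde\xi_{t-1-d}^T\Big\|\lesssim r\sqrt{\ell\log k},\qquad
\Big\|\sum_{t\in\mathcal T}\bar y_t\tilde\xi_{\sigma(t)-1-\tau}^T\Big\|\lesssim r^2\sqrt{Mk}
\end{equation}
for all blocks, all $d\ge0$ and all $\tau_0\le\tau<\tau_0+r^2$, except with probability $\lesssim k^{-2}+r^2e^{-r^2/2}$. This estimate does not use the condition on $\mathcal E$, and it is summable in $r$. So \eqref{eq:noise} holds almost surely for all large $r$.

\emph{Step 3: synchronization.} On a good block of delay $\Delta$, \eqref{eq:key} and \eqref{eq:noise} yield
\[
\sup_{d\ge0}\|G_I(d)-H_{d-\Delta}\|\lesssim r^{-2}.
\]
For large $r$, the norm $\|G_I(d)\|$ is therefore below $1/r$ when $d<\Delta+\tau_0$, above $1/r$ when $d=\Delta+\tau_0$, and always below $r$. Hence
\begin{equation}\label{eq:sync}
\hat d_I=\Delta+\tau_0\quad\text{on every good block},
\end{equation}
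and the projection in $\hat H_\tau$ has no effect on good blocks.

\emph{Step 4: averaging.} Apply \eqref{eq:key} with $d=\Delta+\tau$ to each $I_j$, and subtract the sums over the bad pure blocks, which are also bounded by \eqref{eq:key}. By \eqref{eq:bad} and \eqref{eq:runs},
\[
\Big\|\sum_{t\in\mathcal T}(\chi\bar y_t\mu_{\sigma(t)-1-\tau}^T-H_\tau)\Big\|\lesssim rk\mathcal E+\chi r^2D+\ell N_{\rm bad}\lesssim r^6k\mathcal E.
\]
The second sum in \eqref{eq:noise}, divided by $N\ell\sqrt\epsilon$, has norm $\lesssim r^2\mathcal E$. Each bad block contributes $\lesssim r/N$ to the error of $\hat H_\tau$. With \eqref{eq:sync} and \eqref{eq:bad}, we obtain $\|\hat H_\tau-H_{\tau_0+\tau}\|\lesssim r^7\mathcal E$ for $0\le\tau<r^2$. Finally, $\sum_{\tau\ge r^2}\|H_{\tau_0+\tau}\|\lesssim\epsilon$ by geometric decay. Summing over $\tau$ completes the proof. \qed

\section{Proof of Theorem \ref{th:W}}\label{app:W}
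We keep the notation and the almost sure event of Appendix \ref{app:H}. Put
\[
\rho_s=\sum_{\tau\ge0}(H_{\tau_0+\tau}-\hat H_\tau)\phi^\circ_{s-1-\tau_0-\tau}.
\]
For $t\in\mathcal T$ and $s=\sigma(t)$, \eqref{eq:dec} and \eqref{eq:sync} give $\hat\vartheta_t=[u_s+\rho_s+y'_t-y_s]_r$. Hence
\[
\big\|\hat\vartheta_t\hat\vartheta_t^T-[u_s]_r[u_s]_r^T\big\|\le2r\,(2re_t+\|\rho_s\|).
\]
By \eqref{eq:t3}, the sum of $\|\phi^\circ_s\|$ over any interval of length $\ell$ is $\lesssim r\ell$. By Theorem \ref{th:H}, the sum of $\|\rho_{\sigma(t)}\|$ over a good block is then $\lesssim r^{10}\ell\mathcal E$. So the displayed differences add up to $\lesssim r^{11}k\mathcal E$ over $\mathcal T$.

On bad blocks, the matrices $\hat\vartheta_t\hat\vartheta_t^T$, $[u_s]_r[u_s]_r^T$ and $\mathscr W$ have norm $\lesssim r^2$. By \eqref{eq:bad} they contribute $\lesssim r^8k\mathcal E$ in total. Therefore
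\[
N\ell\,\|\hat{\mathscr W}-\mathscr W\|\lesssim r^{11}k\mathcal E+\sum_j\Big\|\sum_{s\in\sigma(I_j)}\big([u_s]_r[u_s]_r^T-\mathscr W\big)\Big\|.
\]
Each $\sigma(I_j)$ is an interval of length $|I_j|$, and $\|[u_s]_r[u_s]_r^T-u_su_s^T\|=2ru_s^++(u_s^+)^2$. By \eqref{eq:t2}, \eqref{eq:t3} and \eqref{eq:runs}, the sum over $j$ is $\lesssim rk\mathcal E$. Dividing by $N\ell\ge k/2$ proves the theorem. \qed

\section{Proofs of Theorems \ref{th:threshold}(ii) and \ref{th:rate}(ii)}\label{app:lower}
Fix a bounded design, with $m=p=2$, $X=I$ and $\delta=1$. We use two families of plants indexed by $\theta\in[1,2]$. Both have $n=1$, $A=0$ and $Q=1/2$. Below, $\nu_t$ and $\nu'_t$ are independent standard Gaussian white noises, and superscripts denote coordinates.

\emph{Family I.} Let $B=(1,0)$, $C=(1,\theta)^T$ and $R=\frac12CC^T+\mathrm{diag}(0,1)$. Then
\[
y_t^{(1)}=\phi_{t-1}^{(1)}+\nu_t,\qquad y_t^{(2)}=\theta y_t^{(1)}+\nu'_t.
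\]
Here $\mathcal P=\mathrm{diag}(1,0)$ and $\mathcal X=\mathrm{diag}(2+\theta^2,1)$. The unique optimum is $U(\theta)=\mathrm{diag}(1/(2+\theta^2),0)$.

\emph{Family II.} Let $B=B_\theta=(\cos\theta,\sin\theta)$, $C=(1,0)^T$ and $R=\mathrm{diag}(1/2,1)$. Then
\[
y_t^{(1)}=B_\theta\phi_{t-1}+\nu_t,\qquad y_t^{(2)}=\nu'_t.
\]
Here $\mathcal P=B_\theta^TB_\theta$ and $\mathcal X=I+\mathcal P$. The unique optimum is $U(\theta)=B_\theta^TB_\theta/2$.

In both families,
\begin{equation}\label{eq:sep}
\|U(\theta)-U(\theta')\|\ge|\theta-\theta'|/9.
\end{equation}
Call $E_j=[2^j,2^{j+1})$ the $j$th epoch, $j\ge0$. By boundedness and the strong law of large numbers, there is a constant $\kappa$, depending only on the design, such that almost surely, for all large $j$,
\begin{equation}\label{eq:energy}
\sum_{t\in E_j}(1+\|\phi_{t-1}\|^2)\le\kappa2^j,\qquad\sum_{t\in E_j}|y_t^{(1)}|\le\kappa2^j.
\end{equation}

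We define two sensor-only attacks on Family I. Both deliver $y_0$ at time $0$. Both use deterministic real intervals $\Theta_j\ni\theta$, with endpoints $\theta_j^-<\theta_j^+$ and length $h_j$.

\emph{Forging attack.} Take $\sigma(t)=t$. For $t\in E_j$, add $(\theta_j^--\theta)y_t^{(1)}$ to the second coordinate of $y_t$.

\emph{Selection attack.} Cut the true record of $E_j$ into $\lfloor2^j/L_j\rfloor$ pieces of a given length $L_j\le2^j$. For a piece, put
\[
f_\theta=\prod_t\varphi\big(y_t^{(1)}-\phi_{t-1}^{(1)}\big)\,\varphi\big(y_t^{(2)}-\theta y_t^{(1)}\big),
\]
where $\varphi$ is the standard normal density. Using fresh randomness, retain the piece with probability $\min\{f_{\theta_j^-},f_{\theta_j^+}\}/f_\theta$. This ratio is at most one because $\log f_\theta$ is concave in $\theta$. It does not involve $\phi$, so the attacker can compute it. During $E_{j+1}$, play the retained pieces in order, cyclically. If none was retained, and also during $E_0$, deliver $y_0$. This attack has $D_k=0$.

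\begin{lemma}\label{lem:mask}
\textup{(a)} Suppose that one of these attacks is run on the plants $\theta$ and $\theta'$, with the same $\Theta_0,\dots,\Theta_J$ and the same $L_j$. Then the two laws of $U_{2^J}$ are within total variation distance $|\theta-\theta'|/2$.

\textup{(b)} Under the forging attack, almost surely the distortion in $E_j$ is at most $\kappa h_j2^j$ for all large $j$.

\textup{(c)} Put $n_j=2^je^{-2\kappa h_j^2L_j}/(8L_j)$, and suppose that $\sum_j1/n_j<\infty$. Under the selection attack, almost surely for all large $j$, the epoch $E_{j+1}$ replays only measurements from $E_j$. It has at most $2^{j+1}/L_j+1$ segments, and uses each measurement at most $32e^{2\kappa h_j^2L_j}+1$ times.
\end{lemma}
\begin{proof}
Under forging, the second coordinate delivered in $E_j$ is $\theta_j^-y_t^{(1)}+\nu'_t$. So the conditional law of $U_{2^J}$ given $y_0$ depends on $\theta$ only through $\Theta_0,\dots,\Theta_J$.

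Under selection, let $\mathcal F_j$ be generated by $y_0$, all of the operator's randomness including the $\zeta_t$, and the positions and contents of the pieces retained before epoch $j$. All samples delivered before time $2^{j+1}$ are $\mathcal F_j$-measurable, and hence so are all $\phi_t$ with $t<2^{j+1}$. Given $\mathcal F_j$, the pieces of $E_j$ are thus independent, with densities $f_\theta$. The event that a piece is retained, jointly with its content, has the subprobability density $\min\{f_{\theta_j^-},f_{\theta_j^+}\}$. By induction on $j$, the conditional law of $U_{2^J}$ given $y_0$ again depends only on $\Theta_0,\dots,\Theta_J$.

In both cases the distance in (a) is at most that between the two laws of $y_0$. Their Kullback--Leibler divergence is $(\theta-\theta')^2/2$, and Pinsker's inequality gives (a). Part (b) follows from \eqref{eq:energy}.

For (c) we use the Bretagnolle--Huber inequality $\int\min\{f,f'\}\ge\frac12e^{-D_{KL}(f\|f')}$ for probability densities \cite[Lemma 2.6]{tsy09}. For one piece,
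\[
D_{KL}(f_{\theta_j^-}\|f_{\theta_j^+})\le\frac{h_j^2}2\sum_t(1+\|\phi_{t-1}\|^2).
\]
The first event in \eqref{eq:energy} belongs to $\mathcal F_j$. On this event, at most $2^j/(4L_j)$ pieces have $\sum_t(1+\|\phi_{t-1}\|^2)>4\kappa L_j$, out of at least $2^j/(2L_j)$ pieces. So the conditional mean of the number retained is at least $n_j$. Its conditional variance is at most its mean. By Chebyshev's inequality, fewer than $n_j/2$ pieces are retained with conditional probability at most $4/n_j$. By the Borel--Cantelli lemma, at least $n_j/2$ pieces are retained for all large $j$. Playing them cyclically for $2^{j+1}$ steps gives (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:threshold}(ii)]
Take the plants $\theta=1$ and $\theta'=1+h$ of Family I, where $0<h\le1$, and let $\Theta_j=[1,1+h]$ for all $j$. By Lemma \ref{lem:mask}(a), under either attack the two laws of $U_{2^J}$ stay within distance $1/2$. Since $U(\theta)\ne U(\theta')$, the error cannot tend to zero in probability for both plants. It remains to meet the budgets.

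For forging, choose $h<\alpha/(2\kappa)$. Lemma \ref{lem:mask}(b) gives $D_k\le2\kappa hk+O(1)$, which is eventually at most $\alpha k$.

For selection, choose an integer $\Lambda\ge2/\alpha$ and let $L_j=\min\{2^j,\Lambda(j+1)\}$. Then choose $h$ with $2\kappa h^2\Lambda\le\frac12\log2$. This gives $n_j\ge2^{(j-1)/2}/(8\Lambda(j+1))$, so Lemma \ref{lem:mask}(c) applies, and
\[
S_k\le O(1)+\sum_{1\le i\le\log_2k}\Big(\frac{2^i}{\Lambda i}+1\Big)\le\frac{2\log2+o(1)}{\Lambda}\cdot\frac k{\log k}.
\]
This is eventually at most $\alpha k/\log k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}(ii)]
Suppose that $\err_k=O(k^{-\gamma'})$ almost surely for every plant in the two families and every attack in $\mathcal A(a,b,c)$. Let $h_j=2^{-\lceil gj\rceil}$, where $g\in(0,\gamma')$ is chosen below. For $\theta\in[1,2)$, let $\Theta_j$ be the half-open dyadic interval of length $h_j$ that contains $\theta$. Let $T_J$ be the map of $[1,2)$ that exchanges, by translation, the two halves of each dyadic interval of length $h_J$. It preserves Lebesgue measure, and $|T_J\theta-\theta|=h_J/2$. The points $\theta$ and $T_J\theta$ share $\Theta_0,\dots,\Theta_J$.

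We will choose a family, and for each $\theta$ an attack in $\mathcal A(a,b,c)$, such that
\begin{equation}\label{eq:tv}
\text{for each $\theta$, the total variation distance between the laws of $U_{2^J}$ under $\theta$ and $T_J\theta$ tends to $0$.}
\end{equation}
This gives a contradiction. Put $q_J(\theta)=\Prob_\theta(\|U_{2^J}-U(\theta)\|<h_J/36)$. Since $g<\gamma'$, our supposition implies $q_J(\theta)\to1$ for each $\theta$. By \eqref{eq:sep}, the balls that define $q_J(\theta)$ and $q_J(T_J\theta)$ are disjoint. Hence \eqref{eq:tv} gives $q_J(T_J\theta)\to0$. But $q_J$ and $q_J\circ T_J$ have the same integral over $[1,2)$, which contradicts dominated convergence.

\emph{Case $\gamma=1-b$.} Here $b>0$, since $\gamma\le1/3$. Take $g=\gamma$, Family I and the forging attack. Then $S_k=M_k=1$, and $D_k=O(k^b)$ by Lemma \ref{lem:mask}(b). Lemma \ref{lem:mask}(a) gives \eqref{eq:tv}.

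\emph{Case $\gamma=(1-a)/2$.} Here $a>0$. Take $g=\gamma$, Family I and the selection attack with $L_j=\lfloor2^{(1-a)j}\rfloor$. Then $h_j^2L_j\le1$ and $n_j\ge2^{aj}e^{-2\kappa}/8$. Lemma \ref{lem:mask}(c) gives $S_k=O(k^a)$ and $M_k=O(1)$, and Lemma \ref{lem:mask}(a) gives \eqref{eq:tv}.

\emph{Case $\gamma=(1-c)/3$.} Decreasing $\gamma'$ if necessary, choose $\gamma<g<\gamma'<1-c$, and take Family II. The attacker lets $y_0$ and the first $\lceil2^{(1-c)j}\rceil$ measurements of $E_j$ pass, and loops the latter for the rest of $E_j$. For $c=0$ this is no attack. In general $D_k=0$ and $M_k\le S_k=O(k^c)$, so the attack lies in $\mathcal A(a,b,c)$.

Let $\mathcal L_J$ be the set of times in $[1,2^J]$ at which a current measurement passes. The matrix $U_{2^J}$ is a function of the operator's randomness, $y_0$, and $(y_t)_{t\in\mathcal L_J}$. The log-likelihood ratio of these data, for $\theta'=T_J\theta$ against $\theta$, equals under $\Prob_\theta$
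\[
Z_J=\sum_{t\in\mathcal L_J}m_t\nu_t-\frac{V_J}2,\qquad m_t=(B_{\theta'}-B_\theta)\phi_{t-1},\qquad V_J=\sum_{t\in\mathcal L_J}m_t^2.
\]
We have $\|B_{\theta'}-B_\theta\|\le h_J$ and $|(B_{\theta'}-B_\theta)B_\theta^T|\le h_J^2$. Therefore
\[
m_t^2\le\big(h_J^4+h_J^2\|U_{t-1}-U(\theta)\|\big)\|\zeta_{t-1}\|^2.
\]
By our supposition, there is an almost surely finite $K$, not depending on $J$, such that
\[
V_J\le K\sum_{t\in\mathcal L_J}(h_J^4+h_J^2t^{-\gamma'})\|\zeta_{t-1}\|^2.
\]
The expectation of the last sum is
\[
O\big(2^{(1-c-4g)J}+2^{(1-c-2g-\gamma')J}\big)=O\big(2^{(1-c-3g)J}\big),
\]
which tends to zero. So $V_J\to0$ in probability. The coefficient $m_t$ is determined by the operator's randomness and the measurements before time $t$. Stopping the martingale $\sum m_t\nu_t$ before $\sum m_t^2$ exceeds a level $v>0$, Chebyshev's inequality gives
\[
\Prob_\theta\Big(\Big|\sum_{t\in\mathcal L_J}m_t\nu_t\Big|>x\Big)\le\frac v{x^2}+\Prob_\theta(V_J>v).
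\]
Hence $Z_J\to0$ in probability. The distance in \eqref{eq:tv} is at most $\E_\theta\max\{1-e^{Z_J},0\}$, which tends to zero.
\end{proof}

\begin{thebibliography}{99}
\bibitem{liu18} H. Liu, J. Yan, Y. Mo, and K. H. Johansson, ``An on-line design of physical watermarks,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018. Theorem numbers refer to arXiv:1809.05299.
\bibitem{liu20} H. Liu, Y. Mo, J. Yan, L. Xie, and K. H. Johansson, ``An online approach to physical watermark design,'' \emph{IEEE Trans. Automatic Control}, vol. 65, 2020. Remark numbers refer to arXiv:1911.01868.
\bibitem{mo09} Y. Mo and B. Sinopoli, ``Secure control against replay attacks,'' in \emph{Proc. Allerton Conf.}, 2009.
\bibitem{mo14} Y. Mo, R. Chabukswar, and B. Sinopoli, ``Detecting integrity attacks on SCADA systems,'' \emph{IEEE Trans. Control Systems Technology}, vol. 22, 2014.
\bibitem{mo15} Y. Mo, S. Weerakkody, and B. Sinopoli, ``Physical authentication of control systems,'' \emph{IEEE Control Systems Magazine}, vol. 35, 2015.
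\bibitem{sk17} B. Satchidanandan and P. R. Kumar, ``Dynamic watermarking: Active defense of networked cyber-physical systems,'' \emph{Proc. IEEE}, vol. 105, 2017.
\bibitem{hes17} P. Hespanhol, M. Porter, R. Vasudevan, and A. Aswani, ``Dynamic watermarking for general LTI systems,'' arXiv:1703.07760, 2017.
\bibitem{sho16} M. Showkatbakhsh, P. Tabuada, and S. Diggavi, ``System identification in the presence of adversarial outputs,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2016.
\bibitem{kim25} J. Kim and J. Lavaei, ``System identification from partial observations under adversarial attacks,'' arXiv:2504.00244, 2025.
\bibitem{russo23} A. Russo, ``Analysis and detectability of offline data poisoning attacks on linear dynamical systems,'' in \emph{Proc. Learning for Dynamics and Control}, 2023.
\bibitem{dia26} I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, and D. Xie, ``Robust regression with adaptive contamination in response: Optimal rates and computational barriers,'' arXiv:2604.04228, 2026.
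\bibitem{knapp76} C. Knapp and G. Carter, ``The generalized correlation method for estimation of time delay,'' \emph{IEEE Trans. Acoustics, Speech, and Signal Processing}, vol. 24, 1976.
\bibitem{leiner} J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, ``Data fission: Splitting a single data point,'' arXiv:2112.11079, 2021.
\bibitem{neufeld} A. Neufeld, A. Dharamshi, L. L. Gao, and D. Witten, ``Data thinning for convolution-closed distributions,'' arXiv:2301.07276, 2023.
\bibitem{tsy09} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{lm00} B. Laurent and P. Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Annals of Statistics}, vol. 28, 2000.
\bibitem{blm13} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\end{thebibliography}
\end{document}
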